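\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\AVaR}{\text{AV@R}}
\newcommand{\cS}{\check S}

\title{Risk Preference Design in Place of Congestion Tolls:\\ The Optimal Price of Anarchy under a Common Shock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader who shapes risk preferences can change decisions without making payments. We determine how much of the inefficiency among interacting followers she can remove in this way. The followers play a nonatomic congestion game with continuous nondecreasing latencies. After they choose, all loads are multiplied by one positive random shock with a continuous survival function $S$, and the social cost is the expected total delay. We show that the smallest price of anarchy attainable by any population of risk preferences is $\sup S/\cS$, where $\cS$ is the convex envelope of $S$. It is attained by an explicit distortion risk measure that depends on neither the network nor the latencies, and that is coherent when the logarithm of the shock has a log-concave density. All games can be made fully efficient if and only if the shock has a nonincreasing density. The risk premium then equals the Pigouvian toll, and the efficient preference is unique among monotone law-invariant certainty equivalents that are continuous from below. In contrast, if the shock is unbounded and has finite moments of all orders, every population of risk-averse expected utility maximizers has an infinite price of anarchy. When the optimal measure is coherent and has a finite price of anarchy, we also solve the Stackelberg problem in which followers use a mixture of average values-at-risk and the leader pays its Wasserstein distance from risk neutrality.
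\end{abstract}

\section{Introduction}

The risk preference of a decision-maker is usually a fixed part of a model. It may be described by a utility function, by a distortion of probabilities \cite{yaari}, or by a coherent risk measure \cite{artzner} such as the average value-at-risk (AV@R). Liu and Zhu \cite{liuzhu} have proposed treating it as a design variable. In their Stackelberg risk preference design (STRIPE) problem, a leader pays to move the distribution of risk preference types, and one follower who carries the averaged risk measure responds. They name interdependent followers as the first direction for future work.

With interdependent followers, there is a clear standard against which to measure this instrument. Followers who share congested resources ignore the delay that they cause to others. The price of anarchy, which is the worst ratio of equilibrium cost to optimal cost, is unbounded when the latencies are unrestricted \cite{rt02}. The classical remedy is a Pigouvian toll on each resource, computed from the latency of that resource \cite{bmw}. A risk preference appears to be a much weaker tool. It is chosen once for all resources, and it sees only the follower's own random loss.

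In this paper, we show that it is just as strong in the worst case, provided that the uncertainty is a common multiplicative shock $\xi$ to the loads. The reason is that a shock and additional traffic raise a latency in the same way. A resource on which a follower causes a large externality is therefore one on which her own delay is risky, and a suitable weighting of probabilities converts the one quantity into the other. If $\xi$ is exponential, for example, then every latency $\ell$ satisfies
\begin{equation}\label{eq:intro}
\int_0^1\AVaR_\theta[\ell(\xi x)]\,d\theta=\frac{d}{dx}\Big(x\,\E[\ell(\xi x)]\Big).
\end{equation}
The right side is the marginal social cost. Followers who use the uniform average of the AV@R measures thus reach the social optimum in every network.

Our main result, Theorem~\ref{thm:main}, covers every shock with a continuous survival function $S$. The best price of anarchy that any population of preferences can guarantee is exactly $\Gamma=\sup S/\cS$, where $\cS$ is the convex envelope of $S$. One distortion risk measure $\rho^*$, read off from the tangents of $\cS$, attains it. The guarantee cannot be improved by heterogeneous types, by knowledge of the game, or by tolls that depend only on the latency and load of each resource. When $\ln\xi$ has a log-concave density, $\rho^*$ is coherent and $\Gamma$ is finite. For a lognormal shock with log-standard deviation $0.25$, the design lowers the price of anarchy from infinity to about $1.72$.

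We then ask which other preferences could serve. When $\Gamma=1$, full efficiency forces almost every follower to hold $\rho^*$, under mild regularity conditions on the types (Theorem~\ref{thm:unique}). When $\xi$ is unbounded with all moments finite, no population of risk-averse expected utility maximizers achieves even a finite price of anarchy (Theorem~\ref{thm:eu}).

Next, we account for the cost of design. Theorem~\ref{thm:exact} characterizes the price of anarchy of every pessimistic distortion and so removes the lower level of the Stackelberg problem. Theorem~\ref{thm:stripe} solves that problem for averaged AV@R types and a risk-neutral initial population, when $\rho^*$ is coherent and $\Gamma<\infty$. For an exponential shock, a small Wasserstein budget $w$ buys a price of anarchy of order $\ln(1/w)/\ln\ln(1/w)$. Spending the same budget on a straight move toward the efficient distribution gives order $1/(w\ln(1/w))$.

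Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the model. Section~\ref{sec:analysis} identifies the optimal preference, and Section~\ref{sec:single} solves the leader's problem. Section~\ref{sec:app} treats commodity-specific demands and nonseparable losses. Section~\ref{sec:conclusion} states the limits of the results.

\section{Related Works}\label{sec:related}

The averaged risk measure, the AV@R type space and the Wasserstein design cost come from \cite{liuzhu}. In \cite{liu26}, Liu has studied how information can induce changes of risk preference. In \cite{sinha}, Sinha has studied the computation of Stackelberg strategies for given convex risk measures.

Much of the literature on risk-averse routing takes preferences as given and bounds the harm that they do; see \cite{lns}. Equilibria under risk measures are studied in \cite{ct,cherukuri}, and the dependence of the price of anarchy on risk attitudes in \cite{pns}. In \cite{wdc}, the authors have bounded the price of anarchy for risk-neutral users under random demand, with affine and polynomial latencies.

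It is known that caution can also help, and the closest works are of this kind. In \cite{mp}, Meir and Parkes have analyzed pessimists who act as if each load were multiplied by a fixed factor. In \cite{sekar}, Sekar et al.\ have analyzed users who overestimate the congestion term of affine or shifted monomial latencies. In both models, the factor $2$ makes affine games efficient. The right factor depends on the degree of the latencies, and the bias is postulated rather than derived from a risk measure. Our design acts as a random factor of this kind, and it serves all latencies at once. Examples in which risk aversion lowers the total delay appear in \cite{yn}. In \cite{fkl}, the authors have improved equilibria by adding noise to selected edges for users with given risk attitudes. To our knowledge, the optimal price of anarchy over risk preferences has not been determined before.

Several of our tools are classical. We use the potential of Beckmann et al.\ \cite{bmw}. Passing to a convex envelope is ironing in the sense of Myerson \cite{myerson}. When $S$ is convex, our auxiliary variable $\zeta$ is the mixing variable in Khinchine's representation of unimodal laws \cite[Sect.~V.9]{feller}. The upper bound in Theorem~\ref{thm:exact} is a biased smoothness argument \cite{bss,mp}, and its two-link lower bound follows the approach of Roughgarden \cite{r03}. Optimizing the price of anarchy through such inequalities has been developed for taxes in atomic games in \cite{pcfm}.

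\section{Problem Formulation}\label{sec:problem}

In this section, we describe the followers' game, their preferences, and the leader's problem.

\subsection{Congestion Games with a Common Shock}

Throughout, $\xi>0$ is a random variable whose survival function $S(t)=P(\xi>t)$ is continuous on $[0,\infty)$. We write $I=\{t>0:S(t)>0\}$. A \emph{latency} is a continuous nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ with $\E[\ell(\xi x)]<\infty$ for all $x\ge0$.

A \emph{game} has finitely many resources $e$ with latencies $\ell_e$, and finitely many commodities $k$. Commodity $k$ is a continuum of followers of mass $r_k>0$, and $R=\sum_kr_k$. Each of its followers picks a set of resources $A$ from a nonempty family $\mathcal A_k$, such as the paths between two nodes. The load $x_e$ is the mass of followers who use $e$, and $X$ is the polytope of feasible load vectors. Choices are made before $\xi$ is revealed. The loss of strategy $A$ and the social cost are
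\begin{equation}\label{eq:cost}
f_A(x,\xi)=\sum_{e\in A}\ell_e(\xi x_e),\qquad C(x)=\sum_ex_e\,\E[\ell_e(\xi x_e)].
\end{equation}

One reading is that weather divides all capacities by $\xi$. Another is that all demands are multiplied by a factor $D$ of mean one. The expected total delay is then $C(x)$ with $\xi$ following the size-biased law $\E[\varphi(\xi)]=\E[D\varphi(D)]$. This is also the law of $D$ for a follower who knows that she is present.

\subsection{Risk Preference Types}

A \emph{loss} is a nonnegative Borel function of $\xi$. A \emph{preference} $\rho$ maps losses to $[0,\infty]$ and is finite on bounded losses. A \emph{population} $\pi$ consists of a probability space $(\Theta,\mu)$ of types and preferences $\rho_\theta$, with $\theta\mapsto\rho_\theta[Z]$ measurable. The types have distribution $\mu$ in every commodity. We call $\pi$ \emph{regular} if each $\rho_\theta$ is monotone and satisfies $\rho_\theta[c]=c$ for constants $c$. A single preference is identified with the population in which everybody holds it.

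By a \emph{distortion} we mean a nondecreasing left-continuous function $g:[0,1]\to[0,1]$ with $g(0)=0$ that is pessimistic, in the sense that $g(u)\ge u$. It defines the regular preference
\[
\rho_g[Z]=\int_0^\infty g\big(P(Z>z)\big)\,dz,
\]
which is coherent when $g$ is concave. For $\theta\in[0,1]$, $\AVaR_\theta$ has the distortion $\min\{1,u/(1-\theta)\}$ for $u>0$, so that $\AVaR_0$ is the mean and $\AVaR_1$ is the essential supremum. For a probability measure $\mu$ on $[0,1]$, the averaged risk measure of \cite{liuzhu} is
\begin{equation}\label{eq:chi}
\chi_\mu=\int\AVaR_\theta\,d\mu(\theta)=\rho_{g_\mu},\qquad g_\mu(u)=\int\min\Big\{1,\frac u{1-\theta}\Big\}\,d\mu(\theta)\quad(u>0).
\end{equation}
The map $\mu\mapsto g_\mu$ is a bijection onto the concave distortions \cite[Sect.~4.6]{fs}.

\subsection{Solution Concepts}

\begin{definition}
(Equilibrium and price of anarchy.) Let $\epsilon\ge0$. A load $x\in X$ is an \emph{$\epsilon$-equilibrium} of $\pi$ if it is induced by a measurable, possibly randomized, assignment of strategies to types with the following property. In each commodity $k$, almost every type $\theta$ uses only strategies $A$ for which $\rho_\theta[f_A(x,\xi)]$ is finite and within $\epsilon$ of its minimum over $\mathcal A_k$. An \emph{equilibrium} is a $0$-equilibrium. The price of anarchy $\PoA(\pi)$ is the least $\beta\ge1$ such that $C(x)\le\beta\min_XC$ for all games and all equilibria $x$. It is infinite if there is no such $\beta$.
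\end{definition}

Our leader knows the law of $\xi$ and is pessimistic about the game and the equilibrium. If design is free, she minimizes $\PoA(\pi)$ over all populations. If it is costly, she solves the following version of STRIPE, where $\gamma>0$, $W_1$ is the Wasserstein distance on $[0,1]$, and $\mu^0$ is the initial type distribution:
\begin{equation}\label{eq:stripe}
\min_\mu\ J(\mu):=\PoA(\chi_\mu)+\gamma W_1(\mu,\mu^0).
\end{equation}
As in \cite{liuzhu}, the followers in \eqref{eq:stripe} act on the averaged measure $\chi_\mu$. The impossibility results of Section~\ref{sec:analysis} allow each follower to act on her own type.

Under a common shock, distortion risk measures are additive across resources. In the formulas below, a function evaluated at $s/x$ is taken to be zero when $x=0$.

\begin{lemma}\label{lem:add}
Let $g$ be a distortion and $G=g\circ S$. For every latency $\ell$ and every $x\ge0$,
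\begin{equation}\label{eq:layer}
\rho_g[\ell(\xi x)]=\ell(0)+\int_0^\infty G(s/x)\,d\ell(s).
\end{equation}
With $c_e(x_e)=\rho_g[\ell_e(\xi x_e)]$, we have $\rho_g[f_A(x,\xi)]=\sum_{e\in A}c_e(x_e)$. Every $\epsilon$-equilibrium $x$ of $\rho_g$ satisfies
\begin{equation}\label{eq:vi}
\sum_ec_e(x_e)(y_e-x_e)\ge-\epsilon R\qquad\text{for all }y\in X.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be continuous and nondecreasing. For $\varphi(0)\le z<\sup\varphi$, we have $\{\varphi(\xi)>z\}=\{\xi>\tau(z)\}$ with $\tau(z)=\max\{t:\varphi(t)\le z\}$. The map $\tau$ carries Lebesgue measure to $d\varphi$. Hence $\rho_g[\varphi(\xi)]=\varphi(0)+\int G\,d\varphi$. This expression is additive in $\varphi$ and gives \eqref{eq:layer}.

At an $\epsilon$-equilibrium, every $c_e(x_e)$ is finite, because $e$ either has zero load or lies in a used strategy. Let $m_k$ be the least risk available to commodity $k$. Then $\sum_ec_e(x_e)x_e\le\sum_kr_k(m_k+\epsilon)$ and $\sum_ec_e(x_e)y_e\ge\sum_kr_km_k$.
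\end{proof}

Taking $g(u)=u$ in \eqref{eq:layer} gives the same formula for $\E[\ell(\xi x)]$, with $S$ in place of $G$.

\section{Game Analysis}\label{sec:analysis}

In this section, design is free. We first construct the optimal preference and give a condition for its coherence. We then show that other preferences cannot replace it.

\subsection{The Optimal Risk Preference}

Let $\cS$ be the largest convex function below $S$ on $[0,\infty)$. We use two standard facts. The value $\cS(t)$ is the infimum of $\lambda S(t_1)+(1-\lambda)S(t_2)$ over convex combinations $t=\lambda t_1+(1-\lambda)t_2$, and $\cS$ is affine on each component of $\{\cS<S\}$.

For each $t'>0$, the function $S(t')(1-t/t')_+$ is a convex minorant of $S$. It follows that $\cS(0)=\cS(0+)=1$, that $\cS\ge0$, and that $\cS>0$ on $I$. Since $\cS$ is convex and tends to zero, it is strictly decreasing where it is positive. Define
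\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{t\in I}\frac{S(t)}{\cS(t)}\in[1,\infty],\qquad T(t)=\cS(t)-t\,\cS'_+(t)\quad(t>0),\qquad T(0)=1.
\end{equation}
Thus $T(t)$ is the value at $0$ of the right tangent to $\cS$ at $t$.

\begin{lemma}\label{lem:T}
The function $T$ is the survival function of a positive random variable $\zeta$, and there is a unique distortion $g^*$ with $g^*\circ S=T$. Let $\rho^*=\rho_{g^*}$. For every latency $\ell$, the function $x\mapsto\rho^*[\ell(\xi x)]=\E[\ell(\zeta x)]$ is finite and continuous. Its integral $\Psi_\ell(x)=\int_0^x\E[\ell(\zeta y)]\,dy$ satisfies
\begin{equation}\label{eq:sandwich}
\Gamma^{-1}\,x\,\E[\ell(\xi x)]\le\Psi_\ell(x)\le x\,\E[\ell(\xi x)].
\end{equation}
\end{lemma}

\begin{proof}
By convexity, $T$ is nonincreasing and right-continuous on $(0,\infty)$, and $\cS(t)\le T(t)\le\min\{1,2\cS(t/2)\}$. So $T(0+)=1$ and $T(\infty)=0$, which gives $\zeta$.

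Suppose that $S(t_1)=S(t_2)>0$ with $t_1<t_2$. Since $\cS$ is strictly decreasing there, $\cS<S$ on $(t_1,t_2]$. Hence $\cS$ is affine from $t_1$ to a point beyond $t_2$, and $T(t_1)=T(t_2)$. Also $T=0$ wherever $S=0$. Therefore $g^*(S(t))=T(t)$ and $g^*(0)=0$ define a nondecreasing function on $[0,1]$. It is left-continuous because $T$ is right-continuous.

If $\cS(t)=S(t)$, then $T(t)\ge S(t)$. Otherwise, let $t_1$ be the left endpoint of the component of $\{\cS<S\}$ that contains $t$. The tangent at $t$ passes through $(t_1,S(t_1))$, so $T(t)\ge S(t_1)\ge S(t)$. Thus $g^*$ is a distortion, and \eqref{eq:layer} gives $\rho^*[\ell(\xi x)]=\E[\ell(\zeta x)]$.

For $s>0$, the function $y\mapsto y\cS(s/y)$ is locally Lipschitz, tends to $0$ as $y\downarrow0$, and has derivative $T(s/y)$ almost everywhere. By \eqref{eq:layer} and Tonelli's theorem,
\[
\Psi_\ell(x)=x\Big(\ell(0)+\int_0^\infty\cS(s/x)\,d\ell(s)\Big).
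\]
Now \eqref{eq:sandwich} follows from $\Gamma^{-1}S\le\cS\le S$. The nondecreasing function $\E[\ell(\zeta x)]$ is finite because $\Psi_\ell$ is finite. It is continuous by dominated convergence.
\end{proof}

\begin{theorem}\label{thm:main}
For every positive shock with a continuous survival function,
\[
\min_\pi\PoA(\pi)=\PoA(\rho^*)=\Gamma,
\]
where the minimum is over all populations. More precisely, the following assertions hold.

(i) Under $\rho^*$, every game has an equilibrium. If $\Gamma<\infty$, every $\epsilon$-equilibrium $x$ satisfies $C(x)\le\Gamma\,(\min_XC+\epsilon R)$.

(ii) For every $\beta\in[1,\Gamma)$, there is a game on identical parallel links, with a bounded strictly increasing latency, in which the uniform load $x$ is an equilibrium of every population and $C(x)>\beta\min_XC$.
\end{theorem}

\begin{proof}
(i) The function $\Psi(x)=\sum_e\Psi_{\ell_e}(x_e)$ is convex and continuously differentiable, with partial derivatives $c_e(x_e)=\rho^*[\ell_e(\xi x_e)]$. By Lemma~\ref{lem:add}, the optimality conditions for minimizing $\Psi$ over the compact set $X$ are the equilibrium conditions. So an equilibrium exists. If $x$ is an $\epsilon$-equilibrium and $y\in X$, then convexity and \eqref{eq:vi} give $\Psi(x)\le\Psi(y)+\epsilon R$. By \eqref{eq:sandwich},
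\[
C(x)\le\Gamma\Psi(x)\le\Gamma(\Psi(y)+\epsilon R)\le\Gamma(C(y)+\epsilon R).
\]

(ii) Since $1\le\beta<\Gamma$, there are $t_1,t_2\ge0$ and $\lambda\in(0,1)$ such that $t=\lambda t_1+(1-\lambda)t_2$ satisfies
\begin{equation}\label{eq:nonconvex}
S(t)>\beta\big(\lambda S(t_1)+(1-\lambda)S(t_2)\big).
\end{equation}
By continuity, we may perturb $t_1,t_2,\lambda$ so that $t_1,t_2>0$ and $\lambda t_1/t=n_1/n$ for integers $0<n_1<n$. Take $n$ parallel links with latency $v\mapsto v^d/(1+v^d)$, and one commodity of mass $n/t$.

Let $x$ put the load $1/t$ on every link. All links then have the same random loss, so $x$ is an equilibrium of every population. Let $y$ put the load $1/t_1$ on $n_1$ links and $1/t_2$ on the others. The two groups carry the masses $\lambda n/t$ and $(1-\lambda)n/t$, so $y\in X$. As $d\to\infty$, the continuity of $S$ gives
\[
C(x)\to\frac nt\,S(t),\qquad C(y)\to\frac nt\big(\lambda S(t_1)+(1-\lambda)S(t_2)\big).
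\]
By \eqref{eq:nonconvex}, $C(x)>\beta C(y)$ for large $d$.
\end{proof}

\begin{remark}
The game in (ii) does not depend on the population, so a leader who sees the game first has the same worst case. The load $x$ also remains an equilibrium under any toll that depends only on the latency and the load of a link. If all types strictly prefer a loss that is smaller in every state, then $x$ is the only equilibrium.
\end{remark}

The guarantee survives a multiplicative error in the design.

\begin{corollary}\label{cor:robust}
If a distortion $g$ satisfies $k_1g^*\le g\le k_2g^*$ for constants $k_1,k_2>0$, then $\PoA(\rho_g)\le\Gamma k_2/k_1$.
\end{corollary}

\begin{proof}
Assume that $\Gamma<\infty$. The convex function $\Psi_g(x)=\sum_e\int_0^{x_e}\rho_g[\ell_e(\xi y)]\,dy$ lies between $k_1\Psi$ and $k_2\Psi$. By \eqref{eq:vi}, an equilibrium $x$ minimizes it. Hence $C(x)\le(\Gamma/k_1)\Psi_g(x)\le(\Gamma/k_1)\Psi_g(y)\le(\Gamma k_2/k_1)C(y)$ for all $y\in X$.
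\end{proof}

\subsection{Coherence}

The hypothesis of the next result holds for lognormal, gamma, Weibull, Pareto and uniform shocks.

\begin{proposition}\label{prop:coherent}
Suppose that $\ln\xi$ has a log-concave density, and let $p$ be the density of $\xi$. Then $g^*$ is concave, so that $\rho^*=\chi_{\mu^*}$ for a unique $\mu^*$. Moreover, $\Gamma$ is finite and $\Gamma\le2\operatorname{median}(\xi)\,\|p\|_\infty$.
\end{proposition}

\begin{proof}
Let $(t_-,t_+)$ be the interior of the support of $\xi$. The function $s\mapsto\ln p(e^s)$ is concave. So $p$ is locally Lipschitz on $(t_-,t_+)$, and $\eta(t)=-tp'_+(t)/p(t)$ is nondecreasing there. Also, $p$ is nondecreasing before some mode $\hat t\in[0,\infty)$ and nonincreasing after it.

If $\hat t=0$, then $\cS=S$, and we put $t_0=0$. If $\hat t>0$, then $(1-S(t))/t$ is nondecreasing on $(0,\hat t]$ and attains its maximum $\lambda$ at some $t_0\ge\hat t$, with $t_-<t_0\le t_+$. The line $1-\lambda t$ lies below $S$ and touches it at $0$ and $t_0$, and $S$ is convex beyond $t_0$. Hence $\cS(t)=1-\lambda t$ on $[0,t_0]$ and $\cS=S$ beyond $t_0$. In both cases,
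\[
T=1\ \text{ on }[0,t_0),\qquad T(t)=S(t)+tp(t)\ \text{ on }(t_0,t_+).
\]

If $t_0=t_+$, then $g^*=1$ on $(0,1]$, and $g^*$ is concave. Otherwise $T(t_0+)=1$. This follows from Lemma~\ref{lem:T} if $t_0=0$, and from the first-order condition $t_0p(t_0)=1-S(t_0)$ if $t_0>0$. On $(t_0,t_+)$ we have $T'=tp'=\eta S'$ almost everywhere. So on $(0,S(t_0))$ the function $g^*$ is locally Lipschitz, and its derivative $\eta(S^{-1}(u))$ is nonnegative and nonincreasing. It joins the constant $1$ continuously at $S(t_0)$. Thus $g^*$ is concave.

If $\hat t=0$, then $\Gamma=1$, and the bound holds because $\operatorname{median}(\xi)\|p\|_\infty\ge1/2$. If $\hat t>0$, then $p$ is bounded, and for $t<t_0$,
\[
\frac{S(t)}{\cS(t)}\le\frac{S(t_0)+\|p\|_\infty(t_0-t)}{S(t_0)+\lambda(t_0-t)}\le\frac{\|p\|_\infty}\lambda.
\]
Evaluating $(1-S(t))/t$ at the median gives $\lambda\ge1/(2\operatorname{median}(\xi))$.
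\end{proof}

\begin{example}\label{ex:exp}
(Exponential shock.) Let $S(t)=e^{-t}$. Then $\Gamma=1$ and $T(t)=(1+t)e^{-t}$, so $g^*(u)=u(1-\ln u)$. By \eqref{eq:chi}, $\mu^*$ is uniform on $[0,1]$. Differentiating the equality in \eqref{eq:sandwich} gives \eqref{eq:intro}. Neither $g^*$ nor $\Gamma$ changes when $\xi$ is rescaled.
\end{example}

\begin{example}
(Uniform and lognormal shocks.) If $\xi$ is uniform on $[a,1]$ with $0\le a<1$, then $\cS(t)=(1-t)_+$, $\rho^*$ is the essential supremum, and $\Gamma=1/(1-a)$. If $\ln\xi$ is normal with standard deviation $0.5$, $0.25$ or $0.1$, numerical evaluation of \eqref{eq:Gamma} gives $\Gamma\approx1.26$, $1.72$ or $3.1$, respectively.
\end{example}

\subsection{Full Efficiency and Uniqueness}

To study heterogeneous populations, we test them on two links. For a bounded loss $Z$ and $z\in(0,1)$, let
\[
Q_z[Z]=\min\big\{c:\mu(\{\theta:\rho_\theta[Z]\le c\})\ge z\big\}.
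\]
For a regular population, $Q_z$ is monotone in $Z$.

\begin{lemma}\label{lem:pigou}
Let $\pi$ be regular with $\PoA(\pi)\le\beta<\infty$. For every bounded latency $\varphi$, every $z\in(0,1)$ and every $y\in[0,1]$, the number $c=Q_z[\varphi(\xi)]$ satisfies
\begin{equation}\label{eq:pigou}
z\,\E[\varphi(\xi)]+(1-z)c\le\beta\big(y\,\E[\varphi(\xi y/z)]+(1-y)c\big).
\end{equation}
\end{lemma}

\begin{proof}
Take unit mass on two parallel links with latencies $\varphi(\cdot/z)$ and $c$. We have $\mu(\rho_\theta[\varphi(\xi)]<c)\le z\le\mu(\rho_\theta[\varphi(\xi)]\le c)$. Send the types with risk below $c$ to the first link and those with risk above $c$ to the second. Split the remaining types so that the first link has load $z$. This is an equilibrium, and \eqref{eq:pigou} compares it with the load $(y,1-y)$.
\end{proof}

A preference is \emph{law-invariant} if it depends only on the law of the loss. It is \emph{continuous from below} if $Z_n\uparrow Z$ with $Z$ bounded implies $\rho[Z_n]\to\rho[Z]$. Every $\rho_g$ has both properties.

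\begin{theorem}\label{thm:unique}
The following assertions hold.

(i) A population with $\PoA(\pi)=1$ exists if and only if $\xi$ has a nonincreasing density on $(0,\infty)$. In that case, $\rho^*[\ell(\xi x)]=\frac d{dx}\big(x\,\E[\ell(\xi x)]\big)$ for every latency $\ell$.

(ii) Let $\pi$ be a regular population whose types are law-invariant and continuous from below. If $\PoA(\pi)=1$, then for almost every $\theta$, $\rho_\theta=\rho^*$ on all bounded losses.
\end{theorem}

\begin{proof}
We have $\Gamma=1$ if and only if $S$ is convex. So (i) follows from Theorem~\ref{thm:main} and \eqref{eq:sandwich}.

For (ii), take $\beta=1$ in \eqref{eq:pigou}. The right side is then minimized at the interior point $y=z$. By (i), its derivative there is $\rho^*[\varphi(\xi)]-c$. Thus $Q_z[\varphi(\xi)]=\rho^*[\varphi(\xi)]$ for all $z\in(0,1)$, which means that $\rho_\theta[\varphi(\xi)]=\rho^*[\varphi(\xi)]$ for almost every $\theta$.

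Let $\mathcal D$ be the countable set of bounded piecewise linear latencies whose graphs have finitely many vertices, all rational. Outside one null set of types, the equality holds for all $\varphi\in\mathcal D$. A bounded loss with left-continuous quantile function $q$ has the law of $\psi(\xi)$, where $\psi=q\circ(1-S)$ and $q(0)=0$. Since $\psi$ is nondecreasing and left-continuous, it is the supremum on $(0,\infty)$ of the members of $\mathcal D$ below it. The set $\mathcal D$ is closed under maxima, so $\psi$ is an increasing limit of such members. Continuity from below and law invariance complete the proof.
\end{proof}

Part (i) says that the risk premium $\rho^*[\ell(\xi x)]-\E[\ell(\xi x)]$ is the marginal-cost toll. Part (ii) shows that the averaging in \eqref{eq:chi} matters. In Example~\ref{ex:exp}, followers who share the average of uniformly distributed AV@R types are efficient in all games. Followers who each act on their own AV@R type are not.

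\subsection{The Failure of Expected Utility}

A \emph{risk-averse expected utility type} is a preference $\rho[Z]=v^{-1}(\E[v(Z)])$, where $v:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $v(0)=0$. This class contains the mean, the $L^p$ norms and the entropic risk measures.

\begin{theorem}\label{thm:eu}
Suppose that $\xi$ is unbounded and has finite moments of all orders. The price of anarchy is infinite for

(i) every regular preference with $\sup_t\rho[\1_{\{\xi>t\}}]/S(t)<\infty$, including $\AVaR_\theta$ for each $\theta<1$;

(ii) every population of risk-averse expected utility types.
\end{theorem}

\begin{proof}
Let $\pi$ be regular with $\PoA(\pi)\le\beta<\infty$, and write $B_t=\1_{\{\xi>t\}}$. We derive a lower and an upper bound on the risk assigned to rare losses. We then show that expected utility cannot meet both.

\emph{Step 1: the lower bound.} Fix $\delta\in(0,1/2]$ and let $z=1-\delta$. There are arbitrarily large $t$ with $S(t/z)\le S(t)/(4\beta)$. Otherwise, iteration would bound $S$ from below by a multiple of a negative power of $t$, and some moment would be infinite. For such a $t$ and any $w>0$, apply \eqref{eq:pigou} with $y=z^2$ to latencies $\varphi_n\uparrow w\1_{(t,\infty)}$. Since $1-y\le2\delta$ and $Q_z$ is monotone, the limit gives $zwS(t)\le\beta wS(t/z)+2\beta\delta\,Q_z[wB_t]$. Hence
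\begin{equation}\label{eq:low}
Q_{1-\delta}[wB_t]\ge\frac{wS(t)}{8\beta\delta}\qquad\text{for all }w>0.
\end{equation}
As $\delta$ is arbitrary, this proves (i).

\emph{Step 2: the upper bound.} Apply \eqref{eq:pigou} with $y=1$ to bounded latencies $\varphi_n\downarrow\1_{[t,\infty)}$. This gives
\begin{equation}\label{eq:up}
(1-z)\,Q_z[B_t]\le\beta S(zt)\qquad\text{for all }t>0,\ z\in(0,1).
\end{equation}

\emph{Step 3: expected utility compounds the lower bound.} Let the types have functions $v_\theta$. Take $\delta=1/(32\beta)$ and a point $\bar t$ at which \eqref{eq:low} holds and $\omega:=4S(\bar t)\le1/2$. For each $w>0$, a set of types of mass at least $\delta$ satisfies $\rho_\theta[wB_{\bar t}]\ge\omega w$, that is,
\begin{equation}\label{eq:step}
v_\theta(\omega w)\le\tfrac14\,\omega\,v_\theta(w).
\end{equation}
By convexity, all types satisfy $v_\theta(\omega w)\le\omega v_\theta(w)$.

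Fix $n\ge1$, and let $N_\theta$ count the values $w\in\{1,\omega,\dots,\omega^{n-1}\}$ for which \eqref{eq:step} holds. Its mean is at least $\delta n$, and $N_\theta\le n$. So $N_\theta\ge\delta n/2$ on a set of mass at least $\delta/2$. On this set, $v_\theta(\omega^n)\le q^nv_\theta(1)$, where $q=2^{-\delta}\omega$.

Define $\alpha\in(0,1)$ by $q^{1-\alpha}=\omega$. Given $t>0$, choose $n$ with $q^n\le S(t)\le q^{n-1}$. On the set just found, $\rho_\theta[B_t]\ge\omega^n\ge\omega S(t)^{1-\alpha}$. Therefore
\begin{equation}\label{eq:power}
Q_z[B_t]\ge\omega\,S(t)^{1-\alpha}\qquad\text{for all }t>0,\ z\in(1-\delta/2,1).
\end{equation}

\emph{Step 4: the contradiction.} Let $K=2\beta/\omega$. For all large $t$, we may take $z=1-KS(t)^\alpha$ in \eqref{eq:up} and \eqref{eq:power}. We obtain
\[
S\big((1-KS(t)^\alpha)\,t\big)\ge2S(t).
\]
Let $t_j$ be the largest solution of $S(t)=2^{-j}$. Since $\xi$ is unbounded, $t_j\to\infty$. But the last inequality gives $(1-K2^{-j\alpha})t_j\le t_{j-1}$ for all large $j$. As $\sum_j2^{-j\alpha}<\infty$, the sequence $t_j$ is bounded. This contradiction proves (ii).
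\end{proof}

\section{Single-level Reformulation of the Design Problem}\label{sec:single}

When design is costly, the leader may stop short of $\rho^*$. In this section, we replace the lower level of \eqref{eq:stripe} by explicit inequalities and then solve the problem.

\subsection{The Price of Anarchy of a Distortion}

Let $\beta\in[1,\infty)$ and $t\in I$. For $\tau\ne t$, let $H_\beta(t,\tau)$ be the value at $0$ of the line through $(t,S(t)/\beta)$ and $(\tau,S(\tau))$. We set
\[
H_\beta(t,\tau)=\frac{\tau S(t)/\beta-tS(\tau)}{\tau-t},\qquad a_\beta(t)=\sup_{\tau>t}H_\beta(t,\tau),\qquad b_\beta(t)=\inf_{0<\tau<t}H_\beta(t,\tau).
\]
Letting $\tau\to\infty$ and $\tau\to0$ shows that $a_\beta(t)\ge S(t)/\beta$ and $b_\beta(t)\le1$.

\begin{theorem}\label{thm:exact}
For a distortion $g$ and $\beta\in[1,\infty)$, the following are equivalent.

(i) $\PoA(\rho_g)\le\beta$.

(ii) Every equilibrium $x$ of $\rho_g$ on two parallel links satisfies $C(x)\le\beta\min_XC$.

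(iii) There is $\kappa\in[1/\beta,1]$ such that $a_\beta(t)\le\kappa\,g(S(t))\le b_\beta(t)$ for all $t\in I$.
\end{theorem}

\begin{proof}
Write $G=g\circ S$. Clearly (i) implies (ii).

Assume (ii). Take $t_1,t_2\in I$, $\tau_1>t_1$ and $0<\tau_2<t_2$. For $i=1,2$, put
\[
x_i=\frac{\tau_i}{|\tau_i-t_i|},\qquad y_i=\frac{t_i}{|\tau_i-t_i|},\qquad s_i=t_ix_i=\tau_iy_i.
\]
Then $x_1-y_1=1=y_2-x_2$, so $x$ and $y$ have the same total mass. Let $\varphi_{i,n}(v)=\min\{1,n(v-s_i)_+\}$ and $w_{i,n}=\rho_g[\varphi_{i,n}(\xi x_i)]>0$. Give link $i$ the latency $\varphi_{i,n}/w_{i,n}$. Both links have risk $1$ at $x$, so $x$ is an equilibrium. By \eqref{eq:layer} and the right-continuity of $G$, $w_{i,n}\to G(t_i)>0$. In the limit, (ii) gives
\[
\sum_{i=1}^2\frac{x_iS(t_i)/\beta-y_iS(\tau_i)}{G(t_i)}\le0,\qquad\text{that is,}\qquad\frac{H_\beta(t_1,\tau_1)}{G(t_1)}\le\frac{H_\beta(t_2,\tau_2)}{G(t_2)}.
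\]
Hence $\kappa:=\sup_Ia_\beta/G\le\inf_Ib_\beta/G$. Since $S\le G\le1$, we have $S(t)/\beta\le\kappa\le1/S(t)$ for all $t\in I$. Letting $t\to0$ gives (iii).

Assume (iii). We claim that for all $s>0$ and all real $x,y\ge0$,
\begin{equation}\label{eq:smooth}
\frac x\beta\,S(s/x)+\kappa(y-x)\,G(s/x)\le y\,S(s/y).
\end{equation}
The left side vanishes if $x=0$ or $s/x\notin I$. The cases $y=x$ and $y=0$ follow from $\beta\ge1$ and $\kappa G\ge S/\beta$. In the remaining case, \eqref{eq:smooth} is a rearrangement of the inequality between $\kappa G(t)$ and $H_\beta(t,\tau)$ at $t=s/x$ and $\tau=s/y$. We also have $x/\beta+\kappa(y-x)\le y$, because $1/\beta\le\kappa\le1$.

Now let $x$ be an equilibrium of any game and let $y\in X$. For each resource, integrate \eqref{eq:smooth} at $(x_e,y_e)$ against $d\ell_e(s)$, and add $\ell_e(0)$ times the last inequality. Summing over $e$ and using \eqref{eq:layer}, we get
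\[
C(x)/\beta+\kappa\sum_ec_e(x_e)(y_e-x_e)\le C(y).
\]
The sum is nonnegative by \eqref{eq:vi}, which proves (i).
\end{proof}

For any $\mu^0$, problem \eqref{eq:stripe} is therefore the minimization of $\beta+\gamma W_1(\mu,\mu^0)$ over $(\mu,\beta,\kappa)$, subject to (iii) for $g_\mu$. For fixed values of the two scalars $\beta$ and $\kappa$, the objective is convex and the constraints are linear in $\mu$.

\subsection{Solution for a Risk-Neutral Initial Population}

\begin{theorem}\label{thm:stripe}
Suppose that $g^*$ is concave and $\Gamma<\infty$, as under Proposition~\ref{prop:coherent}. Let $\mu^0=\delta_0$. For each $\beta\in[\Gamma,\infty)$, there is a least concave distortion $g_\beta$ with $g_\beta\circ S\ge a_\beta$ on $I$. Its type distribution $\mu_\beta$ has the following properties.

(i) $\PoA(\chi_{\mu_\beta})\le\beta$.

(ii) If $\PoA(\chi_\mu)\le\beta$, then $g_\mu\ge g_\beta$, and $W_1(\mu,\delta_0)>W_1(\mu_\beta,\delta_0)$ unless $\mu=\mu_\beta$.

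(iii) Problem \eqref{eq:stripe} has a solution. Its solutions are exactly the measures $\mu_\beta$ for which $\beta$ minimizes
\[
j(\beta)=\beta+\gamma\Big(2\int_0^1g_\beta(u)\,du-1\Big)\qquad\text{over }[\Gamma,\infty).
\]
\end{theorem}

\begin{proof}
Let $t\in I$. Since $S(t)/\beta\le\cS(t)$, the line through $(0,T(t))$ and $(t,S(t)/\beta)$ lies below the right tangent of $\cS$ at $t$ on $[0,\infty)$. It therefore lies below $S$, which means that $a_\beta(t)\le T(t)\le b_\beta(t)$.

In particular, $g^*$ is a concave distortion with $g^*\circ S\ge a_\beta$. The pointwise infimum $g_\beta$ of all such distortions is nondecreasing and concave, hence continuous on $(0,1]$, and so it is again such a distortion. It satisfies $a_\beta\le g_\beta\circ S\le T\le b_\beta$. Theorem~\ref{thm:exact} with $\kappa=1$ gives (i).

If $\PoA(\chi_\mu)\le\beta$, then Theorem~\ref{thm:exact} gives $g_\mu\circ S\ge\kappa\,g_\mu\circ S\ge a_\beta$. Hence $g_\mu\ge g_\beta$. Integrating \eqref{eq:chi} over $u$ shows that
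\[
W_1(\mu,\delta_0)=\int\theta\,d\mu(\theta)=2\int_0^1g_\mu(u)\,du-1.
\]
Two ordered concave distortions with equal integrals coincide. This proves (ii).

By (i), $J(\mu_\beta)\le j(\beta)$. Conversely, if $\beta=\PoA(\chi_\mu)$ is finite, then $\beta\ge\Gamma$ by Theorem~\ref{thm:main}. By (ii), $J(\mu)\ge j(\beta)$, with equality only if $\mu=\mu_\beta$. It remains to show that $j$ attains its minimum.

The functions $a_\beta$, and hence $g_\beta$, are nonincreasing in $\beta$. If $\beta_n\downarrow\beta$, then $g_{\beta_n}$ increases to a concave distortion $g\le g_\beta$. Passing to the limit in $g_{\beta_n}(S(t))\ge H_{\beta_n}(t,\tau)$ for $\tau>t$ gives $g\circ S\ge a_\beta$, so $g=g_\beta$. Thus $\int g_\beta$ is nonincreasing and right-continuous in $\beta$, and $j$ is lower semicontinuous. Since $j(\beta)\ge\beta$, the minimum is attained.
\end{proof}

\subsection{An Example with a Closed-Form Solution}

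\begin{example}
Let $S(t)=e^{-t}$, so that $g^*(u)=u(1-\ln u)$. For $m\in(0,1)$, put
\[
\nu=\frac{1-m}{\ln(1/m)}=\int_0^1m^s\,ds\in(m,1),\qquad\beta=\frac1{g^*(\nu)}.
\]
The map $m\mapsto\beta$ is a decreasing bijection from $(0,1)$ onto $(1,\infty)$. We claim that
\begin{equation}\label{eq:closed}
\mu_\beta=(1-m)\,\delta_0+m\,\mathrm{Unif}[1-m/\nu,\,1].
\end{equation}

The tangent to $S$ at $\tau=t+\ln(1/\nu)$ passes through $(t,S(t)/\beta)$. Since $S$ lies above this tangent, $\tau$ attains the supremum that defines $a_\beta(t)$. So $a_\beta(t)=T(\tau)=g^*(\nu S(t))$. By \eqref{eq:chi}, the distortion of the measure on the right of \eqref{eq:closed} equals $g^*(\nu u)$ for $u\le m/\nu$. It then follows the tangent line $m+(1-m)u$ to the point $(1,1)$. It is therefore the least concave distortion above $g^*(\nu u)$, which proves \eqref{eq:closed}.

The price of anarchy of this design is exactly $\beta$, by Theorem~\ref{thm:stripe}(ii) and the fact that $g_{\beta'}>g_\beta$ near $0$ when $1<\beta'<\beta$. Its cost is $w=m(1-m/(2\nu))\in[m/2,m]$. Hence
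\[
\beta\sim\frac{\ln(1/w)}{\ln\ln(1/w)}\qquad\text{as }w\to0.
\]
Moving one tenth of the type mass already gives $\beta\approx1.32$.

For comparison, \cite{liuzhu} suggests as a candidate the convex combination of the target and the initial distribution. Here this is $r\mu^*+(1-r)\delta_0$, with cost $w=r/2$ and distortion $u-ru\ln u\le g^*(u)$. It lies above $g^*(\nu u)=ug^*(\nu)-\nu u\ln u$ if and only if $\nu\le r$. By Theorem~\ref{thm:exact}, its price of anarchy is $1/g^*(2w)\sim1/(2w\ln(1/w))$. A small budget is thus much better spent on the most risk-averse types.
\end{example}

\section{Applications}\label{sec:app}

In this section, we carry the upper bound to two settings outside the model of Section~\ref{sec:problem}.

\subsection{Commodity-Specific Random Demands}

Let commodity $k$ have the random demand $r_kDY_k$. Here $D>0$ has a continuous law, the vector $Y\ge0$ is independent of $D$, and $\E[D]=\E[Y_k]=1$. Let $\xi$ have the size-biased law of $D$. Strategies are chosen before demands are known, and $h_{kA}/r_k$ is the share of commodity $k$ that uses $A$. The realized load of $e$ is $DL_e$, where $L_e=\sum_kY_k\sum_{A\ni e}h_{kA}$. The social cost is $C(h)=\E[\sum_eDL_e\,\ell_e(DL_e)]$.

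A follower of commodity $k$ who knows that she is present holds the belief $dP_k=DY_k\,dP$. We give her the preference $Z\mapsto\rho^*[\E_k[Z\mid D]]$, computed under $P_k$. She is thus neutral to all risk except the common factor.

\begin{proposition}
Suppose that the latencies are bounded and $\Gamma<\infty$. Under these preferences, an equilibrium flow exists, and every equilibrium flow satisfies $C(h)\le\Gamma\min C$.
\end{proposition}

\begin{proof}
Under $P_k$, the factor $D$ has the law of $\xi$ and is independent of $Y$. The conditional loss of $A$ given $D=t$ is $\E[Y_k\sum_{e\in A}\ell_e(tL_e)]$, which is a bounded latency in $t$. By Lemma~\ref{lem:T}, the risk of $A$ is $\E[Y_k\sum_{e\in A}\ell_e(\zeta L_e)]$, with $\zeta$ independent of $Y$. This is the partial derivative in $h_{kA}$ of the convex function $\bar\Psi(h)=\E[\sum_e\Psi_{\ell_e}(L_e)]$. So the equilibria are the minimizers of $\bar\Psi$. Applying \eqref{eq:sandwich} conditionally on $Y$ gives $C/\Gamma\le\bar\Psi\le C$.
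\end{proof}

Every nondegenerate jointly lognormal demand vector has this form. Let the vector $N$ of log-demands have covariance $\Sigma$. Put $\sigma^2=1/(\1^\top\Sigma^{-1}\1)$ and $N_0=\sigma^2\1^\top\Sigma^{-1}N$. Then $N_0$ has variance $\sigma^2$ and is uncorrelated with $N-N_0\1$. We may take $D$ proportional to $e^{N_0}$, so that $\xi$ is lognormal with log-standard deviation $\sigma$. By Proposition~\ref{prop:coherent}, coherent preferences then give a finite guarantee, uniformly over networks and bounded latencies. This includes independent lognormal demands, although the guarantee weakens as the number of commodities grows.

\subsection{Nonseparable Externalities}

Consider a population game with a potential, in the sense of Sandholm \cite{sandholm}. The vector $h$ of strategy masses ranges over a product of simplices, and strategy $A$ has the loss $\partial_AV(\xi h)$. We assume that $V$ is convex and continuously differentiable on the nonnegative orthant, with $V(0)=0$. We also assume that each $\partial_AV$ is bounded, nonnegative, and nondecreasing along rays from the origin. The social cost is $C(h)=\sum_Ah_A\E[\partial_AV(\xi h)]$.

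\begin{proposition}
If $\xi$ has a nonincreasing density on $(0,\infty)$, then the equilibria of this game under $\rho^*$ are exactly the minimizers of $C$.
\end{proposition}

\begin{proof}
Since $\Gamma=1$, \eqref{eq:sandwich} is an equality. Apply it at $x=1$ to the latencies $t\mapsto\partial_AV(th)$. This gives
\[
C(h)=\int_0^1\E[h\cdot\nabla V(\zeta yh)]\,dy=\E[V(\zeta h)/\zeta].
\]
So $C$ is convex, and $\partial_AC(h)=\E[\partial_AV(\zeta h)]=\rho^*[\partial_AV(\xi h)]$. The equilibrium conditions are therefore the optimality conditions for $C$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have determined what risk preference design can achieve in nonatomic congestion games with a common multiplicative shock. The optimal price of anarchy is the largest ratio of the survival function to its convex envelope, and one probability distortion attains it in all games. For unbounded shocks with finite moments, risk-averse expected utility gives no finite guarantee.

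The results have three limits. First, welfare is measured by expected delay, and the optimum is taken over choices made before the shock. Second, some common risk is needed. Suppose that each resource had an independent copy of $\xi$, and split the first link of Lemma~\ref{lem:pigou} into many links in series. By the law of large numbers, any continuous distortion then acts like the mean, and the proof of Theorem~\ref{thm:eu}(i) applies under the hypotheses of that theorem. Third, the optimality of $\rho^*$ is a worst-case statement over all latencies, and our lower bounds use steep nonconvex ones. The bound $\Gamma$ holds for every smaller class, but another preference may do better there.

We leave open the optimal design for convex latencies, a closed form for general initial distributions $\mu^0$, and games with finitely many followers.

\end{document}
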